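# THE CRITICAL SILL FOR UNIQUENESS OF REDESCENDING *M*-ESTIMATES OF MULTIVARIATE REGRESSION AND STRUCTURED SCATTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous *M*-estimates of the coefficients and scatter matrix of a $p$-variate linear model. The scatter matrix may be unrestricted or have, for example, a Kronecker or group-symmetric structure. The weight function is nonincreasing, with a convex reciprocal and *t*-type tails. We characterize a critical value of its sill. At or above this value, every solution of the estimating equations is a global minimum, whatever the responses, and there is exactly one solution when the data are not too concentrated on flats. Below it, some sample from a replicated design has two global minima. For *t* errors, the critical degrees of freedom are $p+2$ for two equal samples with common unrestricted scatter, and $\min(p_1,p_2)^2$ for one sample with Kronecker factors of orders $p_1$ and $p_2$. With unrestricted scatter and $k$ Gaussian regressors, they are asymptotic to $p$ when $p\to\infty$ and $p\le k=o(n)$.

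*AMS subject classifications.* Primary 62H12, 62F35; secondary 62J05.

*Key words and phrases.* Redescending *M*-estimate, multivariate regression, structured scatter, uniqueness, multivariate *t*-distribution.

## 1. Introduction.

A redescending *M*-estimate gives little weight to remote observations. The usual price is that its estimating equations can have several solutions. Kent and Tyler (1991) found an exception: when multivariate location and scatter are estimated together, suitable redescending weights give only one solution. This paper determines, for a class of weights, how far that exception extends to regression and to structured scatter matrices.

Let $x_1,\dots,x_n$ span $\mathbb R^k$, let $y_i\in\mathbb R^p$ be the response at $x_i$, and let $\mathcal S$ be a set of positive definite $p\times p$ matrices. Estimates of $B\in\mathbb R^{k\times p}$ and $\Sigma\in\mathcal S$ are obtained by minimizing

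$$L(B,\Sigma)=\operatorname{ave}\{\rho(s_i)\}+\log|\Sigma|, \tag{1.1}$$

where $e_i=y_i-B'x_i$, $s_i=e_i'\Sigma^{-1}e_i$, and the average is over the observations. The weight function is $u=\rho'$, and its *sill* is $a_0=\lim_{s\to\infty}su(s)$. If $\Sigma$ is unrestricted, the stationary points of $L$ are the solutions of

$$\operatorname{ave}\{u(s_i)x_ie_i'\}=0,\qquad \Sigma=\operatorname{ave}\{u(s_i)e_ie_i'\}. \tag{1.2}$$

The leading example is maximum likelihood for independent *t* errors on a fixed number $\nu>0$ of degrees of freedom, for which

$$u(s)=(\nu+p)/(\nu+s),\qquad a_0=\nu+p. \tag{1.3}$$

This model is a standard tool of robust inference; see Lange, Little and Taylor (1989) and Fernández and Steel (1999).

Most published uniqueness results for (1.3) concern a single sample, $x_i\equiv1$. For $p=1$, Copas (1975) treated $\nu=1$, Mäkeläinen, Schmidt and Styan (1981) treated $\nu>1$, and Gabrielsen (1982) showed that uniqueness can fail for $\nu<1$. Kent and Tyler (1991) proved uniqueness for $\nu\ge1$ in every dimension, by absorbing the location vector into a scatter matrix of order $p+1$. Their method was developed by Kent, Tyler and Vardi (1994), Dudley, Sidenko and Wang (2009) and Dümbgen, Pauly and Schweizer (2015). Existence and uniqueness of redescending estimates in ordinary linear regression were examined by Crisp (1994). For structured scatter with a *known* centre, geodesic convexity is available; see Wiesel (2012) and Soloveychik, Trushin and Wiesel (2016).

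These methods do not settle (1.1). In a regression the enlarged scatter matrix changes from one observation to the next, and a structure imposed on $\Sigma$ need not remain geodesically convex after enlargement.

Our main result, Theorem 3.1, is a necessary and sufficient condition for uniqueness. It applies to nonincreasing weights with convex reciprocal and *t*-type tails (Condition W) and to a class of scatter structures closed under $(\Sigma_1,\Sigma_2)\mapsto\Sigma_1\Sigma_2\Sigma_1$ (Condition S). There is a number $a^*$, determined by the design, the structure and one shape constant of $u$, with two properties.

- If $a_0\ge a^*$, no choice of responses produces a stationary point that is not a global minimum. Under a standard nonconcentration condition there is exactly one stationary point.
- If $a_0<a^*$, even the global minimum is nonunique for some responses, once the design is replicated often enough.

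Both statements concern the worst case over the responses. In particular, the second does not say that multiple solutions are typical.

The number $a^*$ can often be calculated. For one sample and unrestricted scatter it gives the bound $\nu\ge1$. Up to changes of sign, this is the only model in the class for which that bound suffices. Two equal samples already require $\nu\ge p+2$, and restricting the scatter matrix can only raise the threshold.

Section 2 introduces the conditions and the critical sill. Section 3 contains the results on uniqueness and computation. Section 4 evaluates the threshold for the *t* estimates. All proofs are collected in Section 5.

## 2. The model and the critical sill.

The following two conditions are assumed throughout, with $\rho(s)=\int_0^su(t)\,dt$.

**CONDITION W.** The function $u$ is positive, continuous and nonincreasing on $[0,\infty)$, and $1/u$ is convex. For some finite $a_0>p$ and $\lambda>0$,

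$$\eta(s)=a_0/u(s)-s-\lambda\longrightarrow0\quad\text{as }s\to\infty .$$

Since $\eta$ is convex and tends to $0$, it is nonnegative and nonincreasing. Define the *shape constant*

$$\gamma=\frac{\lambda u(0)}{a_0}=\frac{\lambda}{\lambda+\eta(0)}\in(0,1]. \tag{2.1}$$

The *t* weights have $\lambda=\nu$, $\eta=0$ and $\gamma=1$. Multiplying $u$ by a constant changes $a_0$ but not $\lambda$ or $\gamma$.

**CONDITION S.** There is a linear space $\mathcal A$ of symmetric matrices, containing $I$, such that $\mathcal S=\{\exp A:A\in\mathcal A\}$. Moreover, $\Sigma_1\Sigma_2\Sigma_1\in\mathcal S$ whenever $\Sigma_1,\Sigma_2\in\mathcal S$.

Examples are the set of all positive definite matrices, the set of those commuting with a given group of orthogonal matrices, and the set of Kronecker products with factors of given orders.

The matrix logarithm identifies the parameter space $\Theta=\mathbb R^{k\times p}\times\mathcal S$ with a Euclidean space. We write $\theta=(B,\Sigma)$, and call a stationary point of $L$ on $\Theta$ a *solution*.

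It is convenient to allow several responses at each design point. A *sample* is a finitely supported probability distribution $P$ on pairs $(i,y)$ that gives mass $1/n$ to each index $i$. The symbol "ave" denotes expectation under $P$. Ordinary data, with one response at each $x_i$, are a special case. A sample with rational masses is the empirical distribution of an experiment in which the whole design is repeated some number of times, and will be called a *replicated sample*.

Put $r=\Sigma^{-1/2}(y-B'x_i)$ and $s=|r|^2$. By Condition S, replacing $y$ by $r$ induces a diffeomorphism of $\Theta$ that takes $\theta$ to $(0,I)$ and changes $L$ by a constant. Hence $\theta$ is a solution if and only if

$$\operatorname{ave}\{u(s)x_ir'\}=0,\qquad \operatorname{ave}\{u(s)r'Ar\}=\operatorname{tr}A\quad\text{for all }A\in\mathcal A. \tag{2.2}$$

A *flat of dimension $q$* is a set $\{(i,y):y-B'x_i\in V\}$, where $B\in\mathbb R^{k\times p}$ and $V\subset\mathbb R^p$ is a linear subspace of dimension $q$. The next condition is the regression form of Condition D\* of Kent and Tyler (1991).

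**CONDITION D.** Every flat $F$ of dimension $q<p$ satisfies $P(F)<1-(p-q)/a_0$.

For ordinary data, Condition D holds if any $k+p$ of the vectors $(x_i',y_i')'$ are linearly independent and $n\ge(k+p)/(1-p/a_0)$. Call $L$ *coercive* if all its sublevel sets in $\Theta$ are compact.

**LEMMA 2.1.** *Under Condition D, $L$ is coercive. Condition D persists, and the coercivity is uniform, under sufficiently small changes in the masses and responses of the atoms of $P$.*

The central definition does not involve the responses.

**DEFINITION 2.1.** An *allocation of level $a>p$* is a collection of positive semidefinite $p\times p$ matrices $N_1,\dots,N_n$ such that

$$\operatorname{tr}N_i\le1,\qquad \operatorname{ave}\{\operatorname{tr}(N_iA)\}=a^{-1}\operatorname{tr}A\quad\text{for all }A\in\mathcal A. \tag{2.3}$$

The level $a$ is *safe* if, for every such allocation and every $C\in\mathbb R^{k\times p}$, the vectors $v_i=C'x_i$ satisfy

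$$\operatorname{ave}\{v_i'N_iv_i\}\le\gamma\operatorname{ave}\{(1-\operatorname{tr}N_i)|v_i|^2\}. \tag{2.4}$$

The *critical sill* $a^*$ is the infimum of the safe levels.

To interpret this, note that at a solution the matrices $N_i=u(s_i)r_ir_i'/a_0$ form an allocation of level $a_0$. The trace of $N_i$ is near $1$ for a gross outlier and near $0$ for a well-fitted observation. Thus (2.4) compares, for a shift $v_i$ of the fitted values, the contribution of the rejected observations with that of the retained ones.

For unrestricted scatter, the equality in (2.3) reads $\operatorname{ave}N_i=I/a$. A smaller space $\mathcal A$ admits more allocations, so it cannot lower $a^*$. In the extreme case $\mathcal A=\mathbb RI$, only the traces are constrained. Safety then means that no fraction $p/a$ of the design, with points allowed to be split, carries more than a share $\gamma/(1+\gamma)$ of any sum of squares $\sum(b'x_i)^2$. Scalar subset conditions of a similar kind were used by Bhatia, Jain and Kar (2015) to analyse hard thresholding. For general $\mathcal A$, the directions of the $N_i$ matter as well.

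**LEMMA 2.2.** (i) *The safe levels form an interval $[a^*,\infty)$, with $p+1/\gamma\le a^*<\infty$.*

(ii) *If $a>a^*$, then (2.4) is strict whenever $C\ne0$ and all $\operatorname{tr}N_i<1$.*

(iii) *If $a^*=p+1/\gamma$, then the scatter is unrestricted and $x_i=\pm x_1$ for all $i$.*

## 3. Regression-scatter problem.

The critical sill is the exact boundary for uniqueness.

**THEOREM 3.1.** *Assume Conditions W and S, and let $x_1,\dots,x_n$ span $\mathbb R^k$.*

(i) *Suppose $a_0\ge a^*$. For every sample, every solution of (2.2) is a global minimum of $L$. If $L$ is coercive, and in particular under Condition D, there is exactly one solution.*

(ii) *Suppose $a_0<a^*$. There is a replicated sample satisfying Condition D for which $L$ has two distinct global minima. There is also one for which $L$ has a local minimum that is not global.*

Part (i) requires no replication and no distributional assumption. Its proof starts from the strategy of Mäkeläinen, Schmidt and Styan (1981), which is to show that every stationary point is a strict local minimum. It also uses the monotonicity of $(s+\lambda)u(s)$, whose importance was recognized by Kent and Tyler (1991). The key step is identity (5.6), which separates the second variation into a square and a term controlled by (2.4). Part (ii) shows that nothing is lost by discarding the square: any violation of (2.4) can be turned into data with competing minima.

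Uniqueness gives a globally convergent algorithm. Given $\theta^{(j)}$, compute the weights $w=u\{s(\theta^{(j)})\}$ and let $\theta^{(j+1)}$ be any minimizer over $\Theta$ of

$$\operatorname{ave}\{w\,s(\theta)\}+\log|\Sigma|. \tag{3.1}$$

For unrestricted scatter, this is weighted least squares followed by a weighted residual covariance matrix. The descent property of such iterations is well known; see Dempster, Laird and Rubin (1980) and Arslan (2004). Theorem 3.1 identifies the limit.

**THEOREM 3.2.** *If $a_0\ge a^*$ and $L$ is coercive, the iteration (3.1) is well defined and converges from every starting value to the unique global minimum.*

For several samples with a common scatter matrix, the structure enters through a single number,

$$d=\max\{\|N\|:N\succeq0,\ \operatorname{tr}(NA)=\operatorname{tr}A\text{ for all }A\in\mathcal A\}, \tag{3.2}$$

where $\|N\|$ is the largest eigenvalue. Clearly $1\le d\le p$, and $d=1$ for unrestricted scatter.

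**THEOREM 3.3.** *Let the $x_i$ be the indicator vectors of $k\ge1$ groups, the smallest of which contains a fraction $\pi$ of the observations. Then*

$$a^*=(p+d/\gamma)/\pi .$$

As an example, take the weights

$$u(s)=c\min\{1,(\nu+s_0)/(\nu+s)\}$$

of Kent and Tyler (1991), equation (3.10). Here $a_0=c(\nu+s_0)$ and $\gamma=\nu/(\nu+s_0)$. For one sample with unrestricted scatter, the exact condition for uniqueness is therefore

$$c(\nu+s_0)\ge p+1+s_0/\nu .$$

The range $c(\nu+s_0)>p+1$ printed in that paper is too large when $s_0>0$. The monotonicity invoked there requires $c>(p+1)/\nu$.

## 4. The multivariate *t* estimates.

For the weights (1.3), $\gamma=1$. Put $\nu^*=a^*-p$. By Theorem 3.1, the $t_\nu$ likelihood has a single stationary point for all samples satisfying Condition D if and only if $\nu\ge\nu^*$.

Theorem 3.3 gives $\nu^*=(p+d)/\pi-p$. For one sample with unrestricted scatter, $\nu^*=1$. This recovers the result of Kent and Tyler, including the Cauchy case. For $k$ equal samples with common unrestricted scatter, as in discriminant analysis or one-way analysis of variance,

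$$\nu^*=(k-1)p+k .$$

For one sample with structured scatter, $\nu^*=d$. The next theorem evaluates this constant.

**THEOREM 4.1.** (i) *Let $\mathcal S$ consist of the positive definite matrices commuting with a closed group $\mathcal G$ of orthogonal matrices. Then*

$$d=\max_{v\in\mathbb R^p}\dim\operatorname{span}\{gv:g\in\mathcal G\}.$$

(ii) *Let $p=p_1p_2$, and let $\mathcal S$ consist of the products $\Sigma_1\otimes\Sigma_2$ with positive definite factors of orders $p_1$ and $p_2$. Then $d=\min(p_1,p_2)^2$.*

Thus the one-sample threshold is $2$ for persymmetric scatter with $p\ge2$, and for proper complex data written in real coordinates. It is $p$ for circulant scatter. For $5\times10$ matrix observations whose vectorizations follow a *t* law with Kronecker scatter, it is $25$. With a known centre, all these problems are geodesically convex for every $\nu>0$, so the thresholds are entirely due to estimating the centre.

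We turn to general designs.

**THEOREM 4.2.** *Let the scatter be unrestricted.*

(i) *Every design of rank $k$ has $\nu^*\ge\min(k,p)$. If $k\ge2$, then also $\nu^*>p/(n-1)$.*

(ii) *For each $\varepsilon>0$ there is a constant $K$ with the following property. If the $x_i$ are independent $N(0,I_k)$ vectors, $p\ge K$ and $n\ge Kk$, then $\nu^*\le(1+\varepsilon)p$ with probability at least $1-Ke^{-n/K}$.*

By (i), for a fixed design of rank at least two, no fixed $\nu$ guarantees uniqueness in all response dimensions. Together, (i) and (ii) show that for Gaussian designs

$$\nu^*/p\longrightarrow1\quad\text{in probability, if }p\to\infty,\ k\ge p,\ k/n\to0 .$$

In this regime no design has an asymptotically smaller threshold. The probability refers only to the design. Once the design is drawn, the conclusion of Theorem 3.1(i) holds for all responses at once.

The critical sill in this regime is asymptotic to $2p$. For scatter about a known centre, Tyler (1986) singled out the same sill on different grounds: it gives a breakdown point near $1/2$ against contamination that is not coplanar.

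## 5. Proofs.

We first record some consequences of Condition W. The function $(s+\lambda)u(s)=a_0/\{1+\eta(s)/(s+\lambda)\}$ is nondecreasing. Hence $\rho$ is convex as a function of $\log(s+\lambda)$, and

$$\rho(\tilde s)\ge\rho(s)+(s+\lambda)u(s)\log\frac{\tilde s+\lambda}{s+\lambda}, \tag{5.1}$$

with equality when $\gamma=1$.

Next, $a_0-su(s)=u(s)\{\lambda+\eta(s)\}$, so

$$\lambda u(s)\ge\gamma\{a_0-su(s)\}>0. \tag{5.2}$$

If $\gamma<1$, convexity gives $\eta(s)<\eta(0)$ for $s>0$. The first inequality in (5.2) is then strict for $s>0$.

Finally, the derivative of $\rho(s)-a_0\log s$ is negative and asymptotic to $-a_0\lambda/s^2$. So, for some constant $c_0$,

$$\rho(s)\ge a_0\log s+c_0,\qquad \rho(s)=a_0\log s+c_0+a_0\lambda/s+o(1/s)\quad(s\to\infty). \tag{5.3}$$

In particular, $\rho(s)-a_0\log(1+s)$ is bounded.

**PROOF OF LEMMA 2.1.** Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$, and let $V_q$ be spanned by the first $q$ eigenvectors. Put $t_q=\log^+(1/\sigma_q)$ and $t_0=0$. For $0<\delta\le1$, let $E_q$ be the set of atoms for which $y-B'x_i$ is at distance less than $\delta$ from $V_q$. These sets increase with $q$.

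An atom outside $E_q$ has $s\ge\delta^2/\sigma_{q+1}$, and hence $\log(1+s)\ge2\log\delta+t_{q+1}$. Every atom therefore satisfies

$$\log(1+s)\ge2\log\delta+\sum_{q=0}^{p-1}(t_{q+1}-t_q)\mathbf 1\{(i,y)\notin E_q\}.$$

Also $\sum_{q=1}^pt_q=\sum_{q=0}^{p-1}(p-q)(t_{q+1}-t_q)$. It follows that

$$L\ge-K_\delta+\sum_{q=1}^p\log^+\sigma_q+a_0\sum_{q=0}^{p-1}(t_{q+1}-t_q)\Big[1-\frac{p-q}{a_0}-P(E_q)\Big], \tag{5.4}$$

where $K_\delta$ depends only on $\delta$ and $u$.

For a set $E$ of atoms, consider the infimum of $\sum_E\operatorname{dist}^2(y-B'x_i,V)$ over all $B$ and all $q$-dimensional $V$. It is attained, because a least squares fit to $E$ is optimal for every $V$ and the set of subspaces is compact. So it vanishes only if $E$ lies in a flat of dimension $q$. There are finitely many sets $E$. Hence, for all small $\delta$, any set of atoms within $\delta$ of a flat of dimension $q$ lies exactly in such a flat. This applies to $E_q$, whatever the value of $\theta$.

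Under Condition D, the brackets in (5.4) thus have a positive lower bound. On a sublevel set of $L$, both $\sigma_1$ and $1/\sigma_p$ are then bounded. So is $B$, since $\rho(s)\to\infty$ and the $x_i$ span $\mathbb R^k$.

If the responses move by less than $\delta/2$, atoms within $\delta/2$ of a flat were originally within $\delta$ of it. Condition D and the same bounds, with $\delta/2$ in place of $\delta$, therefore hold uniformly for nearby responses and masses. □

**PROOF OF LEMMA 2.2.** Taking $A=I$ in (2.3) gives $\operatorname{ave}\operatorname{tr}N_i=p/a$. Since $v_i'N_iv_i\le|v_i|^2\operatorname{tr}N_i$ and $\max|v_i|^2\le n\operatorname{ave}|v_i|^2$, every $a\ge np(1+\gamma)/\gamma$ is safe. The allocation $N_i=I/a$ shows that a safe level is at least $p+1/\gamma$.

Let $a$ be safe and let $(N_i)$ have level $b>a$. Set

$$\tilde N_i=N_i+t(1-\operatorname{tr}N_i)I/p,\qquad t=\frac{p/a-p/b}{1-p/b}\in(0,1).$$

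This is an allocation of level $a$, so

$$\operatorname{ave}\{v_i'N_iv_i\}\le\operatorname{ave}\{v_i'\tilde N_iv_i\}\le\gamma(1-t)\operatorname{ave}\{(1-\operatorname{tr}N_i)|v_i|^2\}.$$

Thus $b$ is safe, and (ii) follows. If $(N_i)$ has level $a^*$, then $(a^*N_i/b)$ has level $b>a^*$. Letting $b\downarrow a^*$ shows that $a^*$ is safe. This proves (i).

For (iii), the allocation $N_i=I/a^*$ gives equality in (2.4), and its members are positive definite with trace less than $1$. The difference of the two sides of (2.4) is affine in $(N_i)$. It must therefore be unchanged by every perturbation that preserves the equality in (2.3). This means that the matrices $v_iv_i'+\gamma|v_i|^2I$ all equal one element of $\mathcal A$. Taking traces shows that $|v_i|$ is constant, so the same is true of the matrices $v_iv_i'$. With $C=bc'$, we find that $(b'x_i)^2$ is independent of $i$ for all $b\in\mathbb R^k$, and that $cc'\in\mathcal A$ for all $c\in\mathbb R^p$. □

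The local part of Theorem 3.1(i) is contained in the next lemma. As noted before (2.2), any solution can be moved to $(0,I)$.

**LEMMA 5.1.** *Suppose that $a_0>a^*$, or that $a_0=a^*$ and $\gamma<1$. Let $(0,I)$ be a solution, and suppose that no nonzero $A\in\mathcal A$ annihilates all the responses. Then $(0,I)$ is a strict local minimum of $L$. If $\gamma=1$, the Hessian there is positive definite.*

**PROOF.** Use coordinates $(C,A)$, with $B=-C$ and $\Sigma=e^{-2A}$. For an atom $(i,y)$, write

$$s=|y|^2,\qquad u=u(s),\qquad v=C'x_i,\qquad w=v+Ay,\qquad G=I+yy'/\lambda .$$

Along the line $t(C,A)$, its squared distance is

$$|e^{tA}(y+tv)|^2=s+2t\,y'w+t^2(2|w|^2-|v|^2)+O(t^3).$$

Applying (5.1) to each atom gives a smooth function $\tilde L\le L$ that agrees with $L$ at the origin, and everywhere if $\gamma=1$. Its linear term vanishes by (2.2). Since $G^{-1}=I-yy'/(s+\lambda)$, its quadratic term is

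$$H(C,A)=\operatorname{ave}\{u\,(2w'G^{-1}w-|v|^2)\}. \tag{5.5}$$

The first equation in (2.2) gives $\operatorname{ave}\{u\,y'Av\}=0$, so $\operatorname{ave}\{u\,w'v\}=\operatorname{ave}\{u|v|^2\}$. Completing the square in (5.5) now yields

$$H=2\operatorname{ave}\big\{u\,|G^{-1/2}(w-\tfrac12Gv)|^2\big\}+\frac1{2\lambda}\operatorname{ave}\big\{\lambda u|v|^2-u(y'v)^2\big\}. \tag{5.6}$$

If $C=0$ and $A\ne0$, the second term vanishes and the first is positive by hypothesis.

Suppose $C\ne0$. Let $N_i$ be the conditional mean of $uyy'/a_0$ given $i$. By (2.2) and (5.2), this is an allocation of level $a_0$ with all traces less than $1$. By (5.2), the second term of (5.6) is at least

$$\frac{a_0}{2\lambda}\operatorname{ave}\{\gamma(1-\operatorname{tr}N_i)|v_i|^2-v_i'N_iv_i\}\ge0 .$$

If $a_0>a^*$, this is positive by Lemma 2.2(ii). If $\gamma<1$ and the second term of (5.6) were zero, strictness in (5.2) would force $v=0$ at every atom with $y\ne0$. That term would then equal $\tfrac12\operatorname{ave}\{u|v|^2\}>0$, a contradiction.

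Thus $H$ is positive definite, and the lemma follows. □

Below, points of $\mathbb R^p$ are said to be in *general position* if no affine hyperplane contains more than $p$ of them.

**PROOF OF THEOREM 3.1(i).** There are three steps.

*Step 1.* Suppose $L$ is coercive, and either $a_0>a^*$ or $\gamma<1$. A solution exists by coercivity. Move any solution to $(0,I)$. If a nonzero $A\in\mathcal A$ annihilated all the responses, $L(0,e^{tA})$ would be affine in $t\in\mathbb R$, contrary to coercivity. So every solution is a strict local minimum, by Lemma 5.1.

The finite-dimensional mountain pass theorem states that a coercive $C^1$ function on a Euclidean space with two strict local minima has a stationary point that is not a local minimum [Struwe (2008), Chapter II, Theorem 1.1]. Hence the solution is unique.

*Step 2.* Now let $a_0\ge a^*$, let $P$ be arbitrary, and let $\theta_0=(0,I)$ be a solution. We show that it is a global minimum.

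Choose $s_*$ with $s_*u(s_*)=p$. Let $Q$ be the sample which, at each $i$, is uniform on the $2p$ points at distance $\sqrt{s_*}$ from the origin on the coordinate axes. Let $R$ be the sample with all responses zero. For $\delta>0$, let $L_\delta$ be the objective function for the sample and weight function

$$\frac{P+\delta Q+\delta R}{1+2\delta},\qquad \frac{1+2\delta}{1+\delta}\,u .$$

Equations (2.2) still hold at $\theta_0$. The new sill exceeds $a^*$, and the responses span $\mathbb R^p$. By Lemma 5.1, $\theta_0$ is a strict local minimum of $L_\delta$.

Take $z_1,\dots,z_J$ in general position, with $p/J<1-p/a_0$. Split each atom $(i,y)$ equally among the points $(i,y+\varepsilon z_j)$. Every flat of dimension less than $p$ now has mass at most $p/J$, so Condition D holds.

As $\varepsilon\downarrow0$, the resulting objective functions converge locally uniformly to $L_\delta$. They therefore have local minima converging to $\theta_0$. By Step 1 these minima are global, so $L_\delta(\theta_0)\le L_\delta(\theta)$ for every $\theta$. Letting $\delta\downarrow0$ gives $L(\theta_0)\le L(\theta)$.

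*Step 3.* It remains to prove uniqueness when $a_0=a^*$, $\gamma=1$ and $L$ is coercive. Here $L$ is real analytic. By Step 2, the solution set is the compact real analytic set $Z=\{L=\min L\}$.

We use two facts about such sets. First, $Z$ has a finite triangulation [Łojasiewicz (1964)], and so is a retract of an open neighbourhood $O$. Second, if $Z$ has dimension $m$, then $H_m(Z;\mathbb Z/2)\ne0$ [Borel and Haefliger (1961)].

Choose $c>\min L$ with $\{L\le c\}\subset O$. Let $L^\delta\ge L$ be the objective function for the weight $(1+\delta)u$. For small $\delta>0$,

$$Z\subset\{L^\delta\le c\}\subset O .$$

By Step 1 and Lemma 5.1, the coercive function $L^\delta$ has a single stationary point, which is a nondegenerate minimum. Its gradient flow shows that $\{L^\delta\le c\}$ is contractible. Being a retract of this set, $Z$ is contractible too. Hence $m=0$ and $Z$ is a single point. □

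**PROOF OF THEOREM 3.1(ii).** Write $L(P;\theta)$ to show the dependence on the sample. We construct a sample $P^0$ on the boundary of Condition D whose objective function is smaller at some point than near the boundary of $\Theta$. A small perturbation then creates a second minimum of adjustable depth.

*Step 1: the sample.* Since $a_0$ is not safe, there are $v_i=C'x_i$ and an allocation of level $a_0$ with

$$\operatorname{ave}\{\gamma c_i|v_i|^2-v_i'N_iv_i\}<0,\qquad c_i=1-\operatorname{tr}N_i. \tag{5.7}$$

After mixing in a small proportion of the allocation $I/a_0$, we may assume that every $N_i$ is positive definite and every $c_i>0$. Note that $\operatorname{ave}c_i=1-p/a_0$. Choose $J$ with

$$p/J<\min\{1/a_0,\ \min_ic_i/n\}. \tag{5.8}$$

Let $o_1,\dots,o_{Jp}$ be the vectors of $J$ orthonormal bases, chosen generically so that any $p$ of them are linearly independent. Define unit vectors $\omega_{ij}$ and numbers $\pi_{ij}\in(0,1/J]$ by $N_i^{1/2}o_j=(J\pi_{ij})^{1/2}\omega_{ij}$. Then

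$$\sum_j\pi_{ij}\omega_{ij}\omega_{ij}'=N_i .$$

For real numbers $g_{ij}$, put

$$\Gamma=\frac1n\sum_i\Big[u(0)c_i|v_i|^2+a_0\sum_j\pi_{ij}\big(\lambda g_{ij}^2-2g_{ij}\,\omega_{ij}'v_i\big)\Big].$$

At $g_{ij}=\omega_{ij}'v_i/\lambda$, this is $a_0/\lambda$ times the average in (5.7). Hence $\Gamma<0$ for all nearby values.

Choose such values with all $g_{ij}\ne0$ and with the points $y_{ij}=\omega_{ij}/g_{ij}$ in general position for each $i$. This is possible because the determinant of any $p+1$ of the vectors $(\omega_{ij}',g_{ij})'$ is a nonzero linear function of the $g_{ij}$.

Given $i$, let $P^0$ put mass $c_i$ at $0$ and mass $\pi_{ij}$ at $y_{ij}$. Call these the central and outer atoms. Their total masses are $1-p/a_0$ and $p/a_0$.

A flat of dimension less than $p$ contains outer mass at most $p/J$. A flat of dimension $0$ with $B\ne0$ misses at least one central atom. By (5.8), $P^0$ therefore satisfies all the strict inequalities of Condition D, except that equality holds for the flat $\{y=0\}$.

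*Step 2: a low value.* Put

$$L_\infty=\frac1n\sum_{i,j}\pi_{ij}\{a_0\log|y_{ij}|^2+c_0\}.$$

Evaluate $L(P^0;\cdot)$ at $(tC,tI)$ and let $t\downarrow0$. A central atom has $\rho(s)=tu(0)|v_i|^2+o(t)$. By (5.3), an outer atom has

$$\rho(s)=a_0\log(|y_{ij}|^2/t)+c_0+a_0t\big(\lambda g_{ij}^2-2g_{ij}\,\omega_{ij}'v_i\big)+o(t).$$

The terms in $\log t$ cancel against $\log|tI|$, leaving

$$L(P^0;tC,tI)=L_\infty+t\Gamma+o(t).$$

So $L(P^0;\theta^*)<L_\infty$ for some $\theta^*\in\Theta$.

*Step 3: the boundary.* We claim that

$$\liminf L(P^0;\theta)\ge L_\infty \tag{5.9}$$

along every sequence that leaves all compact subsets of $\Theta$. It suffices to consider sequences on which $L$ is bounded above.

For small $\delta$, the brackets in (5.4) take finitely many values. They are positive for $q\ge1$ and nonnegative for $q=0$. Hence $\sigma_1$ and $t_p-t_1$ are bounded. If $t_1$ were bounded along a subsequence, then $\Sigma$, and with it $B$, would stay in a compact set. So $t_1\to\infty$, and $\sigma_1/\sigma_p$ is bounded.

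The bracket for $q=0$ must now vanish eventually. By Step 1, $E_0$ then consists of all the central atoms, so $\max_i|B'x_i|<\delta$. As $\delta$ is arbitrarily small, $B\to0$. Since $\sigma_1/\sigma_p$ is bounded, each outer atom has $s/(y_{ij}'\Sigma^{-1}y_{ij})\to1$. Dropping the central atoms and using (5.3),

$$L(P^0;\theta)\ge L_\infty+\frac{a_0}n\sum_{i,j}\pi_{ij}\log(\omega_{ij}'\Sigma^{-1}\omega_{ij})+\log|\Sigma|+o(1).$$

Write $\Sigma^{-1}=e^A$ with $A\in\mathcal A$. Jensen's inequality gives $\log(\omega'e^A\omega)\ge\omega'A\omega$ for unit vectors $\omega$. By (2.3), the term containing the sum is then at least $\operatorname{tr}A=-\log|\Sigma|$. This proves (5.9).

Consequently there are $\varepsilon>0$ and a relatively compact open set $U\ni\theta^*$ such that

$$L(P^0;\theta)\ge L(P^0;\theta^*)+\varepsilon\qquad\text{for all }\theta\notin U. \tag{5.10}$$

*Step 4: a second minimum.* Take $z_1,\dots,z_J$ in general position. Let $Q_\tau$ be uniform on $\tau z_1,\dots,\tau z_J$ at each $i$, and set

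$$P_\tau=(1-\alpha)P^0+\alpha Q_\tau,\qquad 0<\tau\le1 .$$

By (5.8), $Q_\tau$ satisfies Condition D. Hence so does $P_\tau$, for $0<\alpha<1$.

The function $L(Q_\tau;\cdot)$ is bounded on $\bar U$ uniformly in $\tau$, and $L(Q_1;\cdot)$ is bounded below on $\Theta$. By (5.10), we can fix $\alpha$ so small that

$$\min_{\partial U}L(P_\tau;\cdot)>L(P_\tau;\theta^*)\qquad\text{for all }\tau\in(0,1], \tag{5.11}$$

and so that the difference

$$\Delta(\tau)=\min_{\Theta\setminus U}L(P_\tau;\cdot)-\min_{\bar U}L(P_\tau;\cdot)$$

is positive at $\tau=1$. On the other hand, by (5.3),

$$L(P_\tau;0,\tau^2I)=\alpha p\log\tau^2+O(1)\longrightarrow-\infty\qquad(\tau\downarrow0).$$

Hence $\Delta(\tau_0)<0$ for some $\tau_0>0$.

By Lemma 2.1, $\Delta$ is jointly continuous in $\tau$ and the masses of the atoms. Since $[\tau_0,1]$ is compact, we may replace the masses by nearby rational numbers, still totalling $1/n$ at each $i$, while retaining Condition D and (5.11) on this interval and the signs of $\Delta$ at its ends.

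At $\tau_0$, (5.11) gives a local minimum in $U$, and it is not global. At some $\tau\in(\tau_0,1)$ we have $\Delta(\tau)=0$. The global minimum is then attained both in $\bar U$ and in $\Theta\setminus U$. By (5.11) it is not attained on $\partial U$, so these two minima are distinct. □

**PROOF OF THEOREM 3.2.** Let $M(\theta\mid\theta^{(j)})$ be (3.1) plus the constant that makes it equal to $L$ at $\theta^{(j)}$. Since $\rho$ is concave, $M(\cdot\mid\theta^{(j)})\ge L$. Thus $M$ is coercive, the next iterate exists, and $L(\theta^{(j)})$ is nonincreasing. In particular, the iterates stay in a compact set.

Let $\bar\theta$ be a limit point. Passing to the limit in $L(\theta^{(j+1)})\le M(\theta\mid\theta^{(j)})$ gives $L(\bar\theta)\le M(\theta\mid\bar\theta)$ for all $\theta$. So $\bar\theta$ minimizes $M(\cdot\mid\bar\theta)$, whose gradient at $\bar\theta$ is that of $L$. Every limit point is therefore the unique solution. □

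**PROOF OF THEOREM 3.3.** Let group $g$ contain a fraction $\pi_g$ of the observations. The vectors $v_i$ take an arbitrary common value on each group. With $M_g=n^{-1}\sum_{i\in g}N_i$, (2.4) therefore holds for all $C$ if and only if

$$\|M_g\|\le\gamma(\pi_g-\operatorname{tr}M_g)\qquad\text{for every }g. \tag{5.12}$$

Now $aM_g\preceq a\operatorname{ave}N_i$, and the latter matrix satisfies the constraints in (3.2). Hence $\|M_g\|\le d/a$ and $\operatorname{tr}M_g\le p/a$. So every $a\ge(p+d/\gamma)/\pi$ is safe.

Conversely, let $p<a\pi<p+d/\gamma$, and let $N$ attain (3.2). Put $N_i=N/(a\pi)$ on a smallest group and $N_i=0$ elsewhere. This allocation violates (5.12). Lemma 2.2(i) completes the proof. □

**PROOF OF THEOREM 4.1.** Let $N$ satisfy the constraints in (3.2). If a unit vector $v$ lies in the range of an orthogonal projection $\Pi\in\mathcal A$, then

$$v'Nv\le\operatorname{tr}(N\Pi)=\operatorname{rank}\Pi. \tag{5.13}$$

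In the other direction, suppose that an orthogonal projection $\Pi$ and a vector $w$ satisfy

$$w'Aw=\operatorname{tr}(\Pi A)\qquad\text{for all }A\in\mathcal A. \tag{5.14}$$

Then $N=ww'+I-\Pi$ satisfies the constraints, so $d\ge|w|^2=\operatorname{rank}\Pi$.

(i) The projection $\Pi$ onto the span of the orbit of $v$ commutes with $\mathcal G$. So (5.13) gives the upper bound. For the lower bound, let $T=\int gvv'g'\,dg$, the integral being with respect to Haar probability measure. Put $w=T^{-1/2}v$, with the inverse taken on the range of $T$. Since $T$ commutes with $\mathcal G$, we have $\int gww'g'\,dg=\Pi$, which implies (5.14).

(ii) Assume $p_1\le p_2$. Here $\mathcal A$ consists of the matrices $A_1\otimes I+I\otimes A_2$ with $A_1,A_2$ symmetric. Every $v$ lies in $\mathbb R^{p_1}\otimes W$ for some subspace $W$ of dimension $p_1$. The projection $\Pi=I\otimes\Pi_W$ belongs to $\mathcal A$, so $d\le p_1^2$.

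Now take orthonormal bases $(b_j)$ of $\mathbb R^{p_1}$ and $(f_j)$ of $W$, and put $w=\sqrt{p_1}\sum_jb_j\otimes f_j$. Both sides of (5.14) equal $p_1\operatorname{tr}A_1+p_1\operatorname{tr}(\Pi_WA_2)$. □

**PROOF OF THEOREM 4.2(i).** For a nonzero subspace $W$ of the column space of the design matrix, let $\pi(W)$ be the fraction of coordinates that do not vanish identically on $W$. Among subspaces of dimension at most $\min(k,p)$, minimize $\pi(W)/\dim W$. Take a minimizer of least dimension $j$, and write $\pi=\pi(W)$. Then $j/\pi\ge\min(k,p)$.

Let $z_i'$ be the rows of an $n\times j$ matrix whose columns form a basis of $W$. For a proper nonzero subspace $V\subset\mathbb R^j$, apply the minimality of $W$ to $\{(z_i'b)_i:b\perp V\}$. This shows that less than a fraction $\dim V/j$ of the nonzero $z_i$ lie in $V$.

Under this condition, Theorem 1 of Kent and Tyler (1988) provides a nonsingular linear transformation after which the directions $\omega_i$ of the nonzero $z_i$ have mean $\omega_i\omega_i'$ equal to $I_j/j$. Embed the transformed $z_i$ in $\mathbb R^p$ as vectors $v_i$, and let $\Pi$ project onto the embedded copy of $\mathbb R^j$. For $a\pi>p$, put

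$$N_i=(j\omega_i\omega_i'+I-\Pi)/(a\pi)\quad\text{if }v_i\ne0,$$

and $N_i=0$ otherwise. This is an allocation of level $a$, and for it (2.4) reduces to $a\pi\ge p+j$. Hence $a^*\ge(p+j)/\pi\ge p+\min(k,p)$.

If $k\ge2$, choose $C\ne0$ with $C'x_1=0$. Put $N_1=0$ and $N_i=nI/\{a(n-1)\}$ for $i>1$. The same calculation gives $a^*\ge(p+1)n/(n-1)$. □

**PROOF OF THEOREM 4.2(ii).** There are two steps.

*Step 1.* Fix $\zeta>0$ and a function $f$ on $\mathbb R^j$ with

$$|f(z)-f(\tilde z)|\le|z-\tilde z|(|z|+|\tilde z|).$$

We claim that there is a constant $K$ such that, if $n\ge Kk$, then with probability at least $1-Ke^{-n/K}$,

$$\sup_T|\operatorname{ave}f(T'x_i)-Ef(Z)|\le\zeta. \tag{5.15}$$

Here $Z\sim N(0,I_j)$, and $T$ ranges over the $k\times j$ matrices with orthonormal columns.

For fixed $T$ the summands are subexponential. By Bernstein's inequality, a deviation of $\zeta/2$ has probability at most $2e^{-cn}$, with $c>0$ independent of $k$. For $0<h\le1$, the matrices $T$ have an $h$-net in operator norm with at most $(3/h)^{jk}$ elements. If $k\le n$, the event $\operatorname{ave}x_ix_i'\preceq9I$ has probability at least $1-e^{-n/2}$, and on it the average in (5.15) is $18j$-Lipschitz in $T$. A union bound proves the claim.

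*Step 2.* Let $(N_i)$ be an allocation of level $a=(2+\varepsilon)p$. Put $\tau_i=\operatorname{tr}N_i$, so that $\bar\tau=\operatorname{ave}\tau_i=1/(2+\varepsilon)$. Set

$$\kappa=\varepsilon/2,\qquad c_*=\min\{0.01,\ 1-(2+\kappa)\bar\tau\}>0 .$$

Choose an integer $m$ and a number $\xi>0$ such that

$$2(2+\kappa)m^{-1/2}+(1+1/\kappa)\xi<c_*. \tag{5.16}$$

For a standard normal variable $Z$, we have $E\min(Z^2,1)>0.515$, and $E(Z^2-h)_+<\xi/4$ for some $h>0$. Also $E|\chi_j^2-j|\le\sqrt{2j}$. By finitely many applications of (5.15), we may therefore assume that

$$\operatorname{ave}\min\{(b'x_i)^2,1\}\ge0.51,\qquad \operatorname{ave}\{(b'x_i)^2-h\}_+\le\xi/2, \tag{5.17}$$

$$\operatorname{ave}|x_i'Rx_i-\operatorname{tr}R|\le2\sqrt m, \tag{5.18}$$

for all unit vectors $b$ and all orthogonal projections $R$ of rank at most $m$. Assume also that $p\ge2hm/\xi$. All the constants depend only on $\varepsilon$.

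Normalize $C$ so that $\operatorname{tr}CC'=1$. Split its singular value decomposition as $C=C_1+C_2$, where $C_1$ contains the $m$ largest singular values, or all of them if there are fewer. Write $v_{li}=C_l'x_i$ and $\beta_l=\operatorname{tr}C_lC_l'$. Then $v_{1i}\perp v_{2i}$ and $\beta_1+\beta_2=1$.

The quantity $|v_{1i}|^2$ is a combination of terms $(b'x_i)^2$ with nonnegative coefficients totalling $\beta_1$. Since $\bar\tau<1/2$, (5.17) gives

$$\operatorname{ave}\{(1-\tau_i)|v_{1i}|^2\}\ge0.01\beta_1 .$$

Let $\Pi$ project onto the range of $C_1'$. Then $v_{1i}'N_iv_{1i}\le|v_{1i}|^2\operatorname{tr}(\Pi N_i)$. The numbers $\operatorname{tr}(\Pi N_i)$ lie in $[0,1]$, and their average is at most $m/p$ because $\operatorname{ave}N_i=I/a$. Hence, by (5.17),

$$\operatorname{ave}\{v_{1i}'N_iv_{1i}\}\le hm/p+\xi/2\le\xi .$$

The matrix $mC_2C_2'$ has eigenvalues in $[0,1]$ and trace at most $m$. It is therefore a convex combination of orthogonal projections of rank at most $m$, and (5.18) gives

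$$\operatorname{ave}\big||v_{2i}|^2-\beta_2\big|\le2m^{-1/2}.$$

Finally, $v_i'N_iv_i\le(1+1/\kappa)v_{1i}'N_iv_{1i}+(1+\kappa)\tau_i|v_{2i}|^2$. Combining these bounds,

$$\begin{aligned}
\operatorname{ave}\{(1-\tau_i)|v_i|^2-v_i'N_iv_i\}\ \ge\ &0.01\beta_1+\{1-(2+\kappa)\bar\tau\}\beta_2\\
&-2(2+\kappa)m^{-1/2}-(1+1/\kappa)\xi ,
\end{aligned}$$

which is positive by (5.16). So $a$ is safe, and $\nu^*\le(1+\varepsilon)p$. □
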